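# Bayesian Numerical Integration with Tree-Based Models Can Be Inconsistent on Regular Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** BART-Int estimates an integral by integrating the posterior of a Bayesian additive regression trees (BART) model. This paper asks whether it converges for every continuous integrand when the design is a regular grid. For the BART prior with continuous uniform cutpoints, the answer is no, in every dimension $d\ge2$ and for every number of trees $T$. For a generic continuous integrand, there is a sequence of grids along which the posterior fits the integrand at the design points but concentrates at $1-1/(4T+2)$ times the integral. This holds for exact evaluations and for correctly specified Gaussian noise. Forbidding empty leaves removes the effect for one tree. With two or more trees and exact evaluations, it reverses the sign of the error.

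## 1 Introduction

A basic requirement on a numerical integration method is that it converge as its nodes fill the domain. This paper considers the integral
$$\Pi[f]=\int_{\mathcal X}f(x)\,dx,\qquad \mathcal X=[0,1]^d,$$
of a continuous function evaluated at the centres of the $n=N^d$ cells of a regular grid. The plain average of these evaluations, which is the midpoint rule, converges for every such $f$. For other linear rules, convergence is governed by the size of the weights [4].

Bayesian methods place a prior on $f$ and report a posterior on $\Pi[f]$ [5]. Zhu et al. [1] proposed BART-Int, which uses a BART prior [2]. Their estimator is nonlinear in the data, so the classical criterion does not apply. They give a concentration theorem based on two assumptions:

1. **Fit (A1):** the posterior approaches $f$ at the design points.
2. **Equidistribution (A2):** the design points form a convergent quadrature rule.

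Neither assumption concerns where a tree cuts *between* design points. The likelihood cannot see these positions, but the integral depends on them. We therefore ask: *does BART-Int converge on the grids on which the midpoint rule does?*

***Contributions of the paper:*** We show that it does not, and we identify the incorrect limit. The failure occurs for a dense $G_\delta$ set of continuous integrands, and in the worst case over Hölder balls of any order below $(d-1)/2$. It concerns the exact posterior, so it involves no Markov chain error. It also gives a counterexample to Theorem 1 of [1]. To our knowledge, these are the first inconsistency results for the BART posterior on an integral.

## 2 Background: BART Priors and BART-Int

Throughout, $N$ is a power of two and $X$ is the midpoint grid. The data are $y_i=f(x_i)+\sigma_0\epsilon_i$, with independent standard Gaussian $\epsilon_i$. The case $\sigma_0=0$ corresponds to exact evaluations. We write $\|h\|_n^2=n^{-1}\sum_i h(x_i)^2$.

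The prior $\mathbb P$ draws $T$ independent trees. A node at depth $l$ splits with probability
$$p_l=\alpha(1+l)^{-\beta},\qquad \alpha\in(0,1),\quad \beta>0.$$
The splitting coordinate is uniform on $\{1,\dots,d\}$, and the cut is uniform on the corresponding side of the node. This is the tree prior of [3, Section 2.1], and the continuous form of the prior described in [1, Appendix A].

The forest has $K$ leaves $\chi_k$ in total. Their values $\mu_k$ are independent $\mathcal N(0,\tau^2)$, and $g=\sum_k\mu_k\mathbf 1_{\chi_k}$. The model assumes Gaussian noise with variance $\sigma^2\sim\nu\lambda/\chi^2_\nu$. All hyperparameters are fixed and otherwise arbitrary. Integrating out $\sigma$ leaves the likelihood
$$\mathcal L(g)=\big(1+|y-g(X)|^2/(\nu\lambda)\big)^{-(n+\nu)/2},$$
where $|\cdot|$ is the Euclidean norm. We denote the posterior by $\mathbb P_n$ and its expectation by $\mathbb E_n$. BART-Int reports the posterior law of $\Pi[g]$.

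A leaf is *empty* if it contains no design point. We also consider the prior $\mathbb P^\circ$ obtained by conditioning $\mathbb P$ on having no empty leaves.

## 3 Numerical Integration with BART on a Grid

We first record when a good fit at the design points is enough.

**Proposition 1 (When Fit Suffices).** *Every forest satisfies $|\Pi[g]-n^{-1}\sum_i g(x_i)|\le (d/N)\sum_k|\mu_k|$. If all cuts lie at multiples of $1/N$, or if $T=1$ and no leaf is empty, then*
$$\Pi[|g-f|]\le 2^d\|g-f\|_n+\sup_{|x-x'|_\infty\le1/N}|f(x)-f(x')|.$$

From now on, lengths are measured in units of $1/N$. A *column* is a value of the first design coordinate, and a *row* is a value of the second. A *gap* is the open interval between two consecutive design coordinates. Splits in coordinates 1 and 2 are called *vertical* and *horizontal*.

The source of the failure is that a cut in a node of length $L$ has prior density $1/L$. Suppose the data force $k$ separate vertical cuts in nodes that all span the same $w$ columns, as in each half of this brick pattern:

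```
+---+-------+-------+---+
|   |       |       |   |
+---+---+---+       |   |
|       |   +---+---+---+
+---+---+---+   |       |
|   |       +---+---+---+
|   |       |       |   |
+---+-------+-------+---+
```

The common length of these nodes then carries a factor $L^{-k}$. The prior therefore prefers the smallest possible length, $w-1$, to the length $w$ that the midpoint rule assigns to $w$ columns. It can obtain this by cutting off empty leaves, whose values have posterior mean zero.

To make this precise, consider a node at depth $l$ that spans exactly $w\ge2$ columns. Let $\Xi$ be the sum of $L_v-(w-1)$ over the nodes $v$ of its subtree that span all $w$ columns and split between two of them. Here $L_v$ is the length of $v$ in its splitting coordinate.

**Proposition 2 (Squeezing).** *Let the prior be $\mathbb P$, and let $2\le J\le\min(l,1/p_l)$. For all data and all $x>0$, conditionally on the tree structure outside the subtree,*
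$$\mathbb P_n(\Xi\ge x\text{ and the subtree has at most }J\text{ nodes})\le CJ^2p_l^{-2}e^{-x/(w+1)},$$
*where $C$ depends only on $d,w,\beta$.*

The main work is to show that a vanishingly small perturbation of an integrand forces all $T$ trees into such patterns at once.

## 4 Theoretical Results

All proofs are in the appendices. We measure concentration at a number $z$, together with fit, by
$$R_N(f,z)=\mathbb E_y\min\Big\{1,\ \mathbb E_n\big[(\Pi[g]-z)^2+\min(1,\|g-f\|_n)\big]\Big\}.$$
If $R_N(f,z)\to0$, then the BART-Int estimate tends to $z$ and its posterior variance tends to zero, both in probability.

**Theorem 1 (Inconsistency of BART-Int).** *Let $d\ge2$, $T\ge1$ and $\sigma_0\ge0$. Let the prior be $\mathbb P$, and set*
$$\kappa=1-\frac1{4T+2}.$$

*(i) For all $f$ in a dense $G_\delta$ subset of $C(\mathcal X)$, we have $\liminf_N R_N(f,\kappa\Pi[f])=0$.*

*(ii) For every constant $c_0$ and every $0\le s<(d-1)/2$, there are $f_N\in C^\infty(\mathcal X)$ with $\|f_N-c_0\|_{C^s}\to0$ and $R_N(f_N,\kappa c_0)\to0$.*

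**Theorem 2 (Inconsistency without Empty Leaves).** *Let $d\ge2$, $T\ge2$ and $\sigma_0=0$, and let the prior be $\mathbb P^\circ$. Then (i) and (ii) hold with*
$$\kappa=1+\frac1{T(4T+2)}.$$

Several remarks are in order.

1. The condition $\Pi[f]\ne0$ is open and dense. For a generic continuous integrand, central credible intervals of any fixed level therefore have coverage tending to zero along a sequence of grids. The posterior on $f$ is also inconsistent in $L^1(\Pi)$.

2. By (ii), the worst-case error over a $C^s$ ball does not tend to zero. For $d\ge4$ this includes Lipschitz balls.

3. Theorem 1 of [1] asserts that A1 and A2 imply concentration at $\Pi[f]$. Both assumptions hold along a subsequence of the grids in (i). Indeed, A1 follows from the definition of $R_N$. For A2, take the space $\mathcal H$ spanned by $f$ and the indicators of boxes, normed by the smallest absolute sum of coefficients. The proof in [1] treats $\|g\|_{\mathcal H}$ as fixed, whereas under the posterior it can grow with $n$.

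4. Proposition 1 shows that the condition $T\ge2$ in Theorem 2 is necessary. It also shows that the effect cannot occur when $\sum_k|\mu_k|=o(N)$. The posteriors constructed in our proof have $\sum_k|\mu_k|=O(N(\log\log N)^2)$, so this threshold is nearly sharp.

5. In Theorem 2, different trees are pushed to opposite ends of the same gap. Inside the gap, the forest adds leaf values that are never added together at a design point.

## 5 Related Work

Contraction of tree posteriors in the empirical norm is proved in [3, 6, 7]. Jeong and Ročková [8] also treat random designs, with cuts restricted to a finite net. Ročková [9] proves Bernstein–von Mises theorems for linear functionals under additional conditions on the prior and the truth. Our results are compatible with these, since our examples do contract in the empirical norm. Weiland et al. [18] obtain integration rates for a different tree-based method, with Gaussian processes in the leaves.

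The closest negative results concern weaker failures or other procedures. Castillo and Rousseau [10] show that adaptive priors can bias a functional at the $\sqrt n$ scale. Heo and Jeong [11] bound the contraction rate of axis-aligned BART from below. Tan et al. [12] give lower bounds for the sampler, and Cattaneo et al. [13] show pointwise inconsistency of greedy CART. In our setting, the exact posterior has an error of order one in a global average.

The use of Baire category for Bayesian inconsistency goes back to Freedman [14]; see also [15]. Our Lemma 2 is a version of the standard principle that sets of very small prior mass have small posterior mass [16], which Castillo [17] used for lower bounds.

## 6 Discussion

On a grid, the prior on cut positions can determine a fixed fraction of the integral, however fine the grid is. Restricting cuts to cell boundaries removes the effect for every $T$, by Proposition 1.

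The results have limits. They concern continuous cutpoints and fixed hyperparameters, and do not cover software that uses a finite list of cutpoints or rescales the response. They are asymptotic, and we make no claim about the size of the effect at practical $n$. We leave open whether Theorem 2 holds with noise, and whether a single smooth integrand can produce either failure.

# Appendices

Appendix A proves the two propositions. Appendix B constructs the integrands and reduces both theorems to one statement. Appendix C shows that the posterior recovers the brick pattern, and Appendix D computes the resulting integral.

## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

The volume of a box differs from its share of the design points by at most $d/N$. This gives the first bound.

Under either further hypothesis, almost every point of $\mathcal X$ shares its value of $g$ with a design point at sup-distance at most $1/N$. Each design point serves a set of volume at most $2^d/n$. The triangle and Cauchy–Schwarz inequalities give the second bound. ∎

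### A.2 Proof of Proposition 2

Let $I$ be the interval between the two extreme columns, so $I$ has length $w-1$. Call a vertical split of a node spanning at least one column *removable* if its cut lies outside $I$, or if the node spans exactly one column. One child of a removable split spans no column.

Delete every removable split together with the subtree of that child. We call the result the *core*, and view it as a tree on the original box with its first side clipped to $I$. With leaf values integrated out, the likelihood depends on the subtree only through its core. It therefore suffices to bound the conditional prior probability of $\Xi\ge x$ given a core with at most $J$ nodes.

For such a core, let $l_v$ and $L_v^\circ$ be the depths (starting from $l$) and lengths of its internal nodes, and put
$$q=\prod_v \frac{p_{l_v}}{dL_v^\circ}.$$
A retained vertical split occurs at a node that spans at least two columns or lies inside a gap of $I$. In both cases $L_v^\circ$ is the length of the part of the node inside $I$. Other splits have $L_v^\circ=L_v$.

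*Upper bound.* Each core node is preceded by a chain of removable splits. Integrating over this chain and its deleted subtrees gives at most $\sum_{j\ge0}p_l^j$. Restoring the chains only increases depths and lengths. A node counted in $\Xi$ has $L_v\le w+1$, so
$$L_v^\circ/L_v\le\exp\{-(L_v-w+1)/(w+1)\}.$$
The joint density of the core and the event $\Xi\ge x$ is thus at most $(1-p_l)^{-J}qe^{-x/(w+1)}\le4qe^{-x/(w+1)}$.

*Lower bound.* First cut within $1/J$ of each end of $I$, outside $I$, unless the side of the box is already that close. This has probability at least $p_l^2/(CJ^2)$. Then follow the core with no further removable splits. The increase in depth costs a factor of at least $(1+2/(l+1))^{-\beta J}$. The increase in length costs at least $(1+2/J)^{-J}$, since only nodes with $L_v^\circ\ge1$ are affected. Stopping at the leaves costs at least $(1-p_l)^J$.

All three factors are bounded below, so the core has density at least $qp_l^2/(CJ^2)$. Dividing the two bounds proves the claim. ∎

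## B The Integrands

Fix $\varphi\in C(\mathcal X)$, a power of two $G$, and $0<a<(d-1)/2$. Constants may depend on these and on the model, and $N$ is large. Put
$$\delta=N^{-a},\qquad \ell=\log\log N,\qquad w=4T+2.$$
Let $H\in[\ell^2,2\ell^2)$ be a power of two, and set $M=N/(GH)$ and $m=NHG^{d-1}$.

**Rods and blocks.** Divide each of the coordinates $2,\dots,d$ into $G$ equal parts. This partitions $X$ into $G^{d-1}$ *rods*. Give them parities $0$ and $1$ in a checkerboard pattern.

Cut each rod into *blocks* at the column gaps whose index is congruent to its parity modulo $w$, omitting the first and last such cuts. Every block has $w$ columns, except the two end blocks, which have between $w$ and $2w$. Along each rod, call the blocks odd and even alternately.

**Strips and tiles.** Number the row gaps in a rod by $1,\dots,HM-1$. The *windows* are the sets $\{(2i-1)M+1,\dots,2iM\}$ for $1\le i<H/2$. Deal them cyclically to the $2T$ pairs consisting of a block type (odd or even) and a *role* $t\in\{1,\dots,T\}$.

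- For Theorem 1, every pair uses all its windows.
- For Theorem 2, in odd blocks role 1 uses all its windows and each other role uses only its first. In even blocks every role uses its first $\lfloor\ell^{3/2}\rfloor$ windows.

For each block $Q$ and role $t$, choose one *height* uniformly from each window used, with all choices independent. Let $h$ denote the collection of heights, and let $N_h$ be the number of its possible values.

The heights of role $t$ divide $Q$ into $k_{Q,t}\ge2$ *strips*. Cut each strip into two *tiles* at inner column gap $4t-2$ or $4t$ of $Q$, alternating from one strip to the next. The total number of tiles is $K_0\asymp m$.

**Values.** Different roles have no inner edges in common. Hence the only linear relations among the tile indicators of $Q$ say that each role sums to $\mathbf 1_Q$. Deleting one tile from the lowest strip of each role $t\ge2$, in every block, leaves a basis $(b_i)$ of size $r_0=K_0-O(N)$.

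Let $c_Q$ be the value of $\varphi$ at the centre of $Q$. Put $c=\sum_Qc_Q\mathbf 1_Q$, let $\bar c$ be its average over $X$, and define
$$u=c+\delta\sum_i\xi_ib_i.$$
The $\xi_i$ are independent. They are uniform on $[0,1]$ in the lowest strip, on $[2,3]$ in the next, and so on alternately. Then $|u-c|_\infty\le3T\delta$. Inside a block, $u$ jumps by at least $\delta$ at each height and does not jump at any other row gap. So vectors $u$ with different $h$ are at distance at least $\delta/2$.

**Subgrids and sheets.** A *subgrid* $\Omega$ consists of all columns, one residue class of rows modulo $M$, and one residue class modulo $N/G$ in each remaining coordinate. The subgrids have $m$ points each and partition $X$. A *sheet* $\omega$ is the intersection of a subgrid with a rod, and is an $N\times H$ array.

Every sheet has a row between any two windows, and rows above and below all of them. Hence the span $U$ of the tiles restricted to $\Omega$ still has dimension $r_0$. As $h$ varies, $U$ takes at most $2^m$ values.

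The space $U$ is a direct sum, over blocks, of spaces $U_Q$. A dimension count shows that $U_Q$ is defined by the following equations:

- (E1) Horizontally adjacent values agree unless the cut of a strip separates them.
- (E2) The jump across the cut of a strip is the same on adjacent rows of that strip.
- (E3) In the first column, vertically adjacent values agree unless a height separates them.

Thus $U=\ker B$ for an integer matrix $B$ of bounded operator norm.

**Proposition 3.** *In the setting of either theorem, let $f_u$ be any function equal to $u$ on $X$. Then $\mathbb E_uR_N(f_u,\kappa\bar c)\to0$.*

**Proof of Theorems 1 and 2.** Choose realisations $u$ with $R_N(f_u,\kappa\bar c)\to0$. Let $\psi$ be a smooth bump supported in $(-\frac12,\frac12)^d$, with $0\le\psi\le\psi(0)=1$. On the unit cube, set
$$f_N(x)=\varphi(x)+\sum_i(u_i-\varphi(x_i))\,\psi(N(x-x_i)).$$
For (ii), take $\varphi=c_0$ and $a>s$. Then $\|f_N-c_0\|_{C^s}=O(N^{s-a})$.

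For (i), note that $\limsup_N(\|f_N-\varphi\|_\infty+|\Pi[f_N]-\bar c|)$ is arbitrarily small when $G$ is large. So for each $j$ the set
$$\{f:R_N(f,\kappa\Pi[f])<1/j\text{ for some }N\ge j\}$$
is dense. It is open because $R_N$ is continuous, by dominated convergence. Baire's theorem gives (i). ∎

## C The Posterior Recovers the Tiles

We identify $g$ with its values on $X$ when taking Euclidean norms, and write $|\cdot|_\Omega$ for the norm on $\Omega$. Put
$$\Lambda=\beta K_0\ell+r_0\log(1/\delta)=O(m\log N).$$
We use two elementary facts.

- (F1) Let $A$ be an integer matrix with $j$ independent rows. If $\eta$ has independent coordinates with densities at most $C$, then $A\eta$ has density at most $C^j$. To see this, condition on the coordinates outside a nonsingular $j\times j$ submatrix, whose determinant is a nonzero integer.
- (F2) A ball of radius $\theta\sqrt m$ in $\mathbb R^j$ has volume at most $e^{\pi m}\theta^j$, since $\int e^{-\pi|x|^2}dx=1$.

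**Lemma 1 (Prior Mass).** *For measurable $A\subset\mathbb R^X$,*
$$\mathbb P(g(X)\in A,\text{ no empty leaves})\ge e^{-\Lambda-Cm}\Pr(u\in A).$$

*Proof.* Fix $h$. Let tree $t$ separate first the rods, then the blocks, then the strips of role $t$, and finally their tiles. Blocks and strips are separated by repeatedly halving their number. All depths are $O(\log N)$. So a node spanning $j$ design coordinates splits in a prescribed gap with probability at least $e^{-\beta\ell}/(Cj)$.

The sum of $\log j$ is $O(m)$ over the splits separating rods, blocks and tiles. A node containing $i$ strips has at most $CiM$ rows, apart from the $O(\log H)$ nodes per block that contain the top strip. These have at most $HM$ rows. The splits separating strips therefore contribute at most $\log N_h+O(m)$. Each leaf stops with probability at least $1-\alpha$. Hence this partition has probability at least $N_h^{-1}e^{-\beta K_0\ell-Cm}$.

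Given the partition, the values of the deleted tiles lie in $[-1,1]$ with probability at least $e^{-CN}$. Given such values, the coefficients of $g(X)$ in the basis $(b_i)$ have density at least $e^{-Cm}$ on the range of the coefficients of $u$. The latter have density $\delta^{-r_0}$. Summing over $h$ proves the lemma. ∎

Call an event *negligible* if its posterior probability is $O(e^{-N})$, with probability tending to one over $u$ and the noise.

**Lemma 2 (From Prior to Posterior).** *Fix $a<a'<(d-1)/2$ and put $\rho=N^{-a'}$.*

*(a) There is $C_0$ such that any nonrandom event $\mathcal S$ concerning the trees and leaf values, with $\mathbb P(\mathcal S)\le e^{-\Lambda-C_0m}$, is negligible.*

*(b) The event $|g-u|^2>n\rho^2/\log N$ is negligible. If $\sigma_0=0$, so is the event $|g-u|>\delta/5$.*

*(c) Negligible events contribute $o(1)$, in probability, to $\mathbb E_n[(\Pi[g]-\kappa\bar c)^2]$.*

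*Proof.* Apply Lemma 1 to the vectors with the true $h$ and with coefficients within $n^{-2}$ of the true $\xi$. Since $|\nabla\log\mathcal L|\le Cn$, this gives
$$\int_{\text{no empty leaves}}\mathcal L\,d\mathbb P\ge\mathcal L(u)e^{-Cm\log N}.\tag{1}$$
With probability tending to one, the posterior density with respect to $\mathbb P$ is therefore at most $e^{Cn\log n}$. Under $\mathbb P$, the variable $\Pi[g]$ is a centred Gaussian given the trees, with variance at most $T\tau^2$. Hence $\mathbb E_n[\Pi[g]^4]\le C(n\log n)^2$, and Cauchy–Schwarz gives (c).

*Noisy data.* For $\sigma\in[\sigma_0,\sigma_0(1+1/n)]$, the $\mathcal N(0,\sigma^2I)$ density is at least $e^{-1}$ times the $\mathcal N(0,\sigma_0^2I)$ density. This interval has prior mass at least $1/(Cn)$. By Lemma 1, the marginal density of $y$ is at most $e^{\Lambda+Cm}$ times the prior predictive density. So the mean of $\mathbb P_n(\mathcal S)$ is at most $e^{\Lambda+Cm}\mathbb P(\mathcal S)$, and Markov's inequality gives (a).

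There are at most $4^K$ forest shapes with $K$ leaves, and $p_l\to0$. Hence $\mathbb P(K\ge j)\le Ce^{-j}$, and by (a) we may assume $K\le m\log^2N$. Then $g-u$ lies in one of $e^{Cm\log^3N}$ subspaces spanned by at most $2m\log^2N$ box indicators. By a union bound, with probability tending to one the projection of $\epsilon$ on each of these has squared norm at most $Cm\log^3N$.

Now $n\rho^2/\log N\ge N^{1+\gamma}$ for some $0<\gamma<1$. If $|g-u|^2\ge N^{1+\gamma}$, then $|y-g|^2\ge|y-u|^2+N^{1+\gamma}/2$. Since $|y-u|^2\le Cn$ with probability tending to one, we get $\mathcal L(g)/\mathcal L(u)\le e^{-N^{1+\gamma}/C}$. Together with (1), this gives (b).

*Exact data.* Here $y=u$. If $|g-u|>\delta/5$, then $\mathcal L(g)\le e^{-N^{d-2a}/C}$. Since $d-2a>1$, (1) gives (b).

For (a), put $\theta=\sqrt m/n$. Applying Lemma 1 to coefficients within $\theta/\delta$ of $\xi$ improves (1) to
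$$\int_{\text{no empty leaves}}\mathcal L\,d\mathbb P\ge e^{-\Lambda-Cm}(\theta/\delta)^{r_0}/N_h.$$
Now fix $g$. At most one $h$ is compatible with $|g-u|\le\delta/5$, and on that event
$$\mathcal L(g)\le e^{-n|g-u|^2/C}\le\sum_\Omega e^{-|g-u|_\Omega^2/(C\theta^2)}.$$
Given $h$, some $r_0$ coordinates of $u$ on $\Omega$ have joint density at most $\delta^{-r_0}$, by (F1). Consequently
$$\mathbb E_u\big[\mathcal L(g)\mathbf 1_{\{|g-u|\le\delta/5\}}\big]\le e^{Cm}(\theta/\delta)^{r_0}/N_h.$$
By Fubini's theorem, $\mathbb P_n(\mathcal S,\,|g-u|\le\delta/5)$ has mean at most $e^{\Lambda+Cm}\mathbb P(\mathcal S)$, which gives (a). The lower bounds used only forests without empty leaves, so the argument also covers $\mathbb P^\circ$. ∎

Call $\Omega$ *fitted* if $|g-u|_\Omega^2\le m\rho^2$. Outside a negligible event, all but a fraction $1/\log N$ of the subgrids are fitted. Let $V$ be the span of the leaf indicators on $\Omega$, and let $p_v$ be the splitting probability at an internal node $v$.

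**Lemma 3 (Size of the Forest).** *Outside a negligible event,*
$$K\le K_0+Cm/\ell,\qquad|\mu|^2\le Cm,\qquad\sum_v\log(1/p_v)\le Cm\ell,$$
*and every fitted $\Omega$ satisfies*
$$\dim V\ge r_0-Cm/\log N,\qquad\dim(V+U)\le r_0+Cm/\log N.$$
*In particular, at most $Cm/\ell$ leaves miss a given fitted $\Omega$.*

*Proof.* A partition of $\Omega$ into boxes is determined by which adjacent pairs it separates. So there are at most $2^{dTm}$ possible spaces $V$.

Given $h$, some $r_0$ coordinates of $(u-c)/\delta$ on $\Omega$ are bounded and have joint density at most one. By (F2), a fixed space of dimension at most $r_0-D$ is within $\rho\sqrt m$ of $u$ with probability at most $e^{Cm}(\rho/\delta)^D$. Take $D=\lceil C'm/\log N\rceil$ with $C'$ large. A union bound over $V$ and $\Omega$ gives the lower bound on $\dim V$.

Next put $E=\dim(V+U)-r_0$ and
$$\Phi=\sum_v\log(1/p_v)+\frac{|\mu|^2}{4\tau^2}+E\log(\delta/\rho).$$
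Let $\mathcal S$ be the event that, for some $\Omega$ and some possible $U$, we have $\Phi>\beta K_0\ell+C_1(m+K)$, $\dim V\ge r_0-D$, and
$$|g-c|_\Omega\le4T\delta\sqrt m,\qquad\operatorname{dist}(g|_\Omega,U)\le\rho\sqrt m.\tag{2}$$
This event does not depend on $u$.

Fix the trees and write $g|_\Omega=Z_\Omega\mu$. The matrix $BZ_\Omega$ has rank $E$. Choose $E$ independent rows of it, and extend them by $\dim V-E$ rows of $Z_\Omega$ to an independent family. By (F1) and (F2), under independent $\mathcal N(0,2\tau^2)$ leaf values the event (2) has probability at most $e^{Cm}\rho^E\delta^{\dim V-E}$.

Multiplying the prior density of $\mu$ by $e^{|\mu|^2/(4\tau^2)}$ gives $2^{K/2}$ times that Gaussian density. Also $\delta^{-D}\le e^{Cm}$, and each forest shape has probability at most $\prod_vp_v$. The exponential Markov inequality therefore yields
$$\mathbb P(\mathcal S)\le e^{-\Lambda-(C_1-C)m}\sum_{K\ge1}\big(4\sqrt2\,e^{-C_1}\big)^K.$$
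For large $C_1$, Lemma 2(a) shows that $\mathcal S$ is negligible. Fitted subgrids satisfy (2), so they satisfy $\Phi\le\beta K_0\ell+C_1(m+K)$.

Finally, $K\ge\dim V\ge K_0-CN$. Only $O(\sqrt N)$ nodes have depth below $\frac12\log_2N$, so $\sum_v\log(1/p_v)\ge\beta K\ell-CK$. It follows that
$$\beta\ell(K-K_0)+\frac{|\mu|^2}{4\tau^2}+E\log(\delta/\rho)\le C(m+K).$$
This first gives the bound on $K$. Since $\ell(K_0-K)\le Cm$, it then gives the bounds on $|\mu|$ and $E$. The bound on $\Phi$ controls $\sum_v\log(1/p_v)$. At most $K-\dim V\le Cm/\ell$ leaves miss $\Omega$. ∎

Fix a sheet $\omega$. The *trace* of a node is its intersection with $\omega$, and we identify blocks, strips and tiles with their traces. A block is *ideal* if the trees can be matched with the roles so that the leaves of each tree meeting the block are exactly the tiles of its role. A block is *regular* if it has two neighbours and all three blocks are ideal. Put $\varepsilon=(\log N)^{-1/3}$.

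**Lemma 4 (Rigidity).** *On the event of Lemma 3, each sheet of a fitted subgrid has at most $\varepsilon N$ blocks that are not regular.*

*If $Q$ is regular, each tree has a node with trace $Q$. Each strip of that tree's role is the trace of a descendant that splits it into its two tiles. We call this descendant its strip node.*

*Proof.* We first count the leaves that are incompatible with the pattern. Restricting the spaces in Lemma 3 to $\omega$ gives
$$\dim(V_\omega+U_\omega)\le\dim U_\omega+\Delta,\qquad\dim V_\omega\ge\dim U_\omega-\Delta,$$
with $\Delta=Cm/\log N$. Call a leaf *pure* if the indicator of its trace lies in $U_\omega$.

Each column meets at most $TH$ traces. So at most $THN/\sqrt{\log N}$ traces span more than $\sqrt{\log N}$ columns. Any other trace shares a block with at most $CH\sqrt{\log N}$ traces. Impure traces that pairwise share no block are independent modulo $U_\omega$. The number of impure leaves is therefore at most
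$$CH\big(N/\sqrt{\log N}+\Delta\sqrt{\log N}\big)=o(\varepsilon N).$$

By the lower bound on $\dim V_\omega$, the restrictions of the pure leaves span $U_Q$ in all but $o(\varepsilon N)$ blocks. Take such a block $Q$, with a neighbour $Q'$, such that no impure trace begins or ends in $Q\cup Q'$. This again excludes only $o(\varepsilon N)$ blocks. We show that $Q$ is ideal.

Consider a box whose indicator lies in $U_Q$. If it has a vertical side inside $Q$, then (E1) and (E2) make its rows a union of strips cut at that gap. Such strips are never adjacent, and distinct strips have distinct row sets, so the box is a tile. Otherwise the box has full width, and by (E3) its inner horizontal edges are at heights of $Q$. Adjacent blocks have no height in common on the sheet. So a pure trace meeting two blocks has full height.

In one tree, the impure leaves cover a set of complete rows of $Q\cup Q'$. The indicator of their union is one minus a sum of pure indicators, so it lies in $U_\omega$. By (E3), the set of rows is empty or everything. Thus each tree either has no pure leaf meeting $Q$, or partitions $Q$ into tiles and full-width boxes. In the second case, a tree containing one tile of a strip also contains the other.

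To span $U_Q$, the jump across the cut of every strip must occur. So every strip appears, as two tiles, in some tree. Each row lies in $T$ strips, and these must appear in $T$ different trees. Every tree is therefore a stack of strips on $Q$. Adjacent strips in a stack share a height, so they have the same role. Tiles do not have full height, so their traces do not extend beyond $Q$. Hence $Q$ is ideal.

Now let $Q$ be regular, and take the lowest node of a tree whose trace contains $Q$. Its split is not vertical, since the cuts of adjacent strips are staggered. So it is horizontal, at a height of $Q$. Its trace cannot enter a neighbouring block, where this split would divide a tile. The trace is therefore $Q$. In the same way, a union of two or more strips can only be divided between strips. Induction gives the strip nodes. ∎

## D Proof of Proposition 3

Lemma 2(b) handles the term $\|g-f\|_n$ in $R_N$. By Lemma 2(c), we may work outside the negligible events above. Remainders below are measured in posterior $L^2$, restricted to the complement of those events.

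### D.1 Reduction to the Widths of Blocks

Given the trees, the values of empty leaves are independent and centred. Each empty leaf occupies at most a fraction $1/N$ of the cube. Their contribution to $\Pi[g]$ therefore has second moment at most $T\tau^2/N$.

For a nonempty leaf $k$, let $s_k$ be its length in coordinate 1 and $j_k$ its number of columns. Let $A_k$ be its cross-sectional volume, and $A_k'$ the number of design lines parallel to axis 1 that meet it. Then
$$|s_k-j_k|\le1,\qquad|A_k-A_k'|\le C\min(A_k',N^{d-2}).$$
The nonempty leaves contribute
$$\sum_ig(x_i)+\sum_k\mu_ks_k(A_k-A_k')+\sum_k\mu_k(s_k-j_k)A_k'\tag{3}$$
to $n\Pi[g]$. The first term is $n\bar c+o(n)$.

For the second term, note that $\sum_kj_k^2A_k'$ is the sum, over design points and trees, of the number of columns in the leaf containing the point. By Lemma 4 this is $O(\varepsilon nN)$. Cauchy–Schwarz bounds the second term by
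$$C|\mu|(N^{d-2}\varepsilon nN)^{1/2}\le Cn\sqrt{H\varepsilon}=o(n).$$

Split the third term among the $n/(NH)$ sheets. A sheet of an unfitted subgrid contributes at most $H|\mu|\sqrt K\le CHm$, so all such sheets together contribute $o(n)$. In any other sheet, at most $C\varepsilon m$ leaves meet the non-regular blocks. They contribute at most $CHm\sqrt\varepsilon=o(m)$.

For a regular block, let $\zeta_Q$ be the maximum of $|g-c_Q|$ on its trace. Then $\sum_Q\zeta_Q^2\le Cm\delta^2$ in each sheet. Let $\mu_{Q,t}$ be the value of the lower left tile of role $t$. Adjacent tiles of one role differ in value by at most $2\zeta_Q$, since no other tree changes leaf across their common edge. So every tile of role $t$ has value $\mu_{Q,t}+O(H\zeta_Q)$, and
$$\sum_t\mu_{Q,t}=c_Q+O(\zeta_Q).\tag{4}$$
Any fixed power of $H$ times $\zeta_Q$ tends to zero in mean square over the blocks. We omit such terms from now on.

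For a strip $S$, let $n_S$ be its number of rows in the sheet, and let $s_S$ be the sum of the lengths of its two leaves. Define the mean width of role $t$ by $W_{Q,t}=H^{-1}\sum_Sn_Ss_S$, summing over the strips of that role. Then (3) becomes
$$\Pi[g]=\bar c+\frac Hn\sum_\omega\sum_Q\sum_{t=1}^T\mu_{Q,t}(W_{Q,t}-w)+o(1).\tag{5}$$
The sums run over sheets of fitted subgrids and their regular blocks. Over the same range,
$$\frac Hn\sum_\omega\sum_Qc_Q=\frac{\bar c}w+o(1).\tag{6}$$

### D.2 Empty Leaves Allowed

In the pattern for Theorem 1 we have $k_{Q,t}\asymp H$ and $n_S\le C$. The bound $|\mu|^2\le Cm$ gives $\sum_Q\mu_{Q,t}^2\le CN$.

Fix a sheet and a tree. Let $v_Q$ be the highest node with trace $Q$, and let $l$ be its depth. For regular blocks, the subtrees at these nodes are disjoint, and each has at least $H/C$ internal nodes. By Lemma 3, all but $O(N\ell^{-1/4})$ of them satisfy
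$$l\ge\tfrac12\log_2N,\qquad\log(1/p_l)\le\ell^{5/4},\qquad\text{subtree size}\le\ell^3.$$

Whether a node is $v_Q$ is determined by the splits of its ancestors. We may therefore apply Proposition 2 with $J=\ell^3$. For each $Q$, the posterior probability that these three conditions hold and $\Xi\ge\ell^{3/2}$ is at most $e^{-\ell^{3/2}/C}$.

Every strip node is counted in $\Xi$. Its length equals $s_S$ unless a further vertical split shortens one of the two tiles. Such a split produces an empty leaf below the strip node. By Lemma 3, this affects at most $Cm/\ell$ strips.

Since $\ell^{3/2}/H\to0$ and widths are bounded, the posterior mean of $\sum_{Q,t}(W_{Q,t}-w+1)^2$ is $o(N)$, uniformly over sheets. By Cauchy–Schwarz, we may replace $W_{Q,t}-w$ by $-1$ in (5). Then (4) and (6) give
$$\Pi[g]=(1-1/w)\bar c+o(1),$$
which proves Proposition 3 for Theorem 1.

### D.3 Empty Leaves Forbidden

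Fix a sheet $\omega$ of a fitted subgrid $\Omega$, and use the pattern for Theorem 2.

In regular blocks, all vertical sides of tiles lie in gaps whose index has the parity of the rod. A box meeting $\omega$ and another sheet of $\Omega$ also meets an adjacent sheet, which has the opposite parity. Discard the $O(\varepsilon N)$ blocks of $\omega$ that lie within $2w$ columns of a non-regular block in some sheet of $\Omega$. For the remaining blocks, parity shows that their leaves meet no other sheet of $\Omega$. The same holds for the nodes that split them from their neighbours.

**Cut positions.** Take two adjacent remaining blocks and one tree. The lowest common ancestor of their nodes cuts the gap between them, at a position $z$. No ancestor or descendant has a vertical cut in the same gap, since that would create an empty leaf. Thus $z$ is an endpoint of every strip node of both blocks. For the same reason, $s_S$ is the length of the strip node.

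Condition on everything except the position of $z$ within its gap. Its density is proportional to $\prod L_v^{-1}$, over the vertically splitting nodes with endpoint $z$. Each such node has $L_v\ge1$, and none is a strip node of another sheet.

Call a vertically splitting node *stray* if it is not a strip node of a regular block in any sheet of $\Omega$. There are $O(N\ell)$ stray nodes, for the following reasons.

- Those with a child missing $\Omega$ are no more numerous than the leaves missing $\Omega$, of which there are $O(m/\ell)=O(N\ell)$.
- Every other stray node separates two horizontally adjacent points of $\Omega$. Boundaries between regular blocks account for $O(N)$ nodes, and non-regular blocks for $O(\varepsilon m)$.

So all but $O(N\ell^{-1/4})$ of the cuts $z$ are endpoints of at most $\ell^{5/4}$ stray nodes.

Strip nodes have length between $w-1$ and $w+1$. The tree has about $\ell^{3/2}$ strips in the even block. In the odd block it has of order $\ell^2$ strips if its role is 1, and two strips otherwise. The derivative of the log-density of $z$ therefore has constant sign and magnitude at least $\ell^{3/2}/C$. Hence $z$ concentrates at the end of the gap nearest to the block with more strips.

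For all but $o(N)$ blocks, we conclude that
$$\begin{aligned}Q\text{ odd:}&\quad W_{Q,1}=w-1+o(1),\qquad W_{Q,t}=w+1+o(1)\quad(t\ge2),\\ Q\text{ even:}&\quad\textstyle\sum_t(W_{Q,t}-w)=2-T+o(1).\end{aligned}\tag{7}$$
The second line holds because, at each boundary of an even block, one tree gains half a gap and the other $T-1$ trees lose half a gap.

**Leaf values.** Write $g(X)=Z\mu$. By Lemma 2(b), $|g-c|\le4T\delta$ at every design point. By (F1), the prior probability that this holds and $\operatorname{rank}Z\ge j$ is at most $(C\delta)^j$. Lemma 2(a) then gives $\operatorname{rank}Z\le r_0+Cm\ell/\log N$ outside a negligible event. The vectors in the range of $Z$ that vanish on $\Omega$ therefore form a space of dimension
$$\operatorname{rank}Z-\dim V=o(\varepsilon N).$$

For a remaining block $Q$, let $e_t\in\mathbb R^K$ indicate its leaves of role $t$. Each vector $Z(e_t-e_{t'})$ vanishes on $\Omega$ and is supported on the columns of $Q$. Nonzero vectors of this kind from different blocks are independent. So for all but $O(\varepsilon N)$ blocks, every $e_t-e_{t'}$ lies in $\ker Z$. The excluded blocks contribute at most $C|\mu|\sqrt{\varepsilon N}=o(N)$ to the sum over $Q$ in (5).

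Given the trees, the likelihood does not depend on the component of $\mu$ in $\ker Z$. Hence $\langle\mu,e_t-e_{t'}\rangle$ keeps its prior law $\mathcal N(0,2\tau^2(k_{Q,t}+k_{Q,t'}))$. In conditional $L^2$, this gives
$$k_{Q,t}\mu_{Q,t}-k_{Q,t'}\mu_{Q,t'}=O\big((k_{Q,t}+k_{Q,t'})^{1/2}\big).$$
Combining these relations with (4), all $\mu_{Q,t}$ are $O(1)$, and
$$\begin{aligned}Q\text{ odd:}&\quad\mu_{Q,1}=o(1),\qquad\textstyle\sum_{t\ge2}\mu_{Q,t}=c_Q+o(1),\\ Q\text{ even:}&\quad\mu_{Q,t}=c_Q/T+o(1).\end{aligned}\tag{8}$$
These bounds hold uniformly given the trees. The $o(N)$ exceptions to (7) are determined by the trees, so they contribute $o(N)$ to the sum over $Q$ in (5). The remainders in (7) also contribute $o(N)$.

**The integral.** By (7) and (8), an odd block contributes $c_Q+o(1)$ to the sum in (5), and an even block contributes $(2/T-1)c_Q+o(1)$. Since $\varphi$ is continuous, each type accounts for half of the sum in (6), up to $o(1)$. Therefore
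$$\Pi[g]=\Big(1+\frac1{Tw}\Big)\bar c+o(1),$$
which proves Proposition 3 for Theorem 2. ∎
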